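# A Short Proof of Ultimate Boundedness for Composite Triggered Intermittent Attitude Control

Claude

*Autonomous unpublished manuscript*

**Abstract**—This paper concerns the stability theorem of Lei, Meng, Wang, Wang and Sun for spacecraft attitude tracking with actuators that are switched on and off by two event triggers. The theorem asserts uniform ultimate boundedness (UUB) for a known inertia, a bounded disturbance and an error quaternion with nonzero scalar part. We derive it from one differential inequality. We keep the gain conditions of the original proof and, like that proof, take the existence of the solution as given. The idea is to replace the kinetic term of the Lyapunov function by its maximum with a threshold, after which no analysis of individual inter-event intervals is needed. The ultimate bound is explicit and tends to zero with the limiting trigger thresholds and the smoothing widths. If the scalar part stays bounded away from zero and the inertia has condition number at most 4, the argument also recovers the residual value given in the original proof. An example shows that this value can fail for large condition numbers.

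**Index Terms**—Constrained attitude control; intermittent control; event-triggered control; ultimate boundedness

## I. INTRODUCTION

Intermittent control lets an actuator rest while the tracking error is acceptable. This suits spacecraft, whose actuators have a limited service life. It also complicates the stability analysis, because the usual Lyapunov function may grow during every rest.

Existing analyses follow two main paths. In time-scheduled schemes, periodic [2] or aperiodic [3], the decay during actuation is weighed against the growth during rest through conditions on the lengths of the intervals. In the event-triggered scheme of Ong, Bahati and Ames [4], the trigger itself keeps the Lyapunov function under a prescribed curve. The latter idea was applied to attitude reorientation in [5].

Lei *et al.* [1] subsequently proposed a backstepping controller whose turn-on trigger watches only the angular-rate error. Their Theorem 1 states that the closed loop is UUB with a small residual set. Its proof, the only one known to us, has nearly forty numbered displays. It integrates separately over on-intervals and off-intervals, distinguishes three orderings of the decay rates in each, and invokes a longest rest time. It then takes the maximum of infinitely many exponential envelopes. That last step needs the envelopes to decay uniformly over all intervals, which is not established there.

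This paper avoids the intervals altogether. Its contributions are as follows.

**1.** Theorem 1 of [1] is proved, for as long as the solution exists, under the assumptions and gain conditions of [1]. One function satisfies one linear differential inequality on the whole time domain. The proof needs neither a longest rest time nor the positive lower bound on the quaternion's scalar part that is used in [1].

**2.** When such a lower bound is available, the same argument gives the residual value computed in the appendix of [1], with one term multiplied by $\kappa/4$. Here $\kappa$ is the condition number of the inertia. An example shows that a factor of order $\kappa$ cannot be avoided in general.

The ingredients are classical. Lyapunov functions built from a maximum come from small-gain theory [6], and were combined with decreasing trigger thresholds in [7]. Lyapunov functions that are flat on a dead zone appear in adaptive control [8]. The attitude potential $1-|q_0|$ is standard; see [9]. The routine estimates (18) and (19) also occur in [1] and are derived again here.

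*Notations.* $\|\cdot\|$ is the Euclidean norm or the induced matrix norm, $x_i$ is the $i$-th component of $x$, and $x^\times y=x\times y$. Scalar functions act on vectors componentwise. The symbols $q_{ev},q_{e0},z_2$ of [1] are shortened to $q,q_0,z$.

## II. PROBLEM FORMULATION

### A. System Modeling

Let $(q,q_0)\in\mathbb R^3\times\mathbb R$ be the unit error quaternion and $\omega_e$ the angular velocity error. The error system is

$$
\dot q=\Gamma\omega_e,\qquad \dot q_0=-\tfrac12q^{\mathrm T}\omega_e,\qquad J\dot\omega_e=\Omega_e+u+d, \tag{1}
$$

where $\Gamma=\frac12(q_0I_3+q^\times)$, $u$ is the applied torque and $d$ is the disturbance. The known term is

$$
\Omega_e=J\omega_e^\times C_e\omega_d-JC_e\dot\omega_d-\omega_s^\times J\omega_s .
$$

Here $\omega_d$ is the desired rate, $C_e$ is the rotation from the target frame to the body frame, and $\omega_s=\omega_e+C_e\omega_d$. The assumptions are those of [1].

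**Assumption 1.** $J$ is known, symmetric and positive definite. Its extreme eigenvalues are $\lambda_{\min}$ and $\lambda_{\max}$, and $\kappa=\lambda_{\max}/\lambda_{\min}$.

**Assumption 2.** $\|d(t)\|\le D_m$ at all times, with $D_m$ known.

**Assumption 3.** $q_0(t)\ne0$ at all times.

### B. Constraint Description

The control law computes a torque $\tau$, and the triggers turn it into a command $\tau_e$. The torque $u$ is obtained by clipping each component of $\tau_e$ to $[-U_{\max},U_{\max}]$. With $e_\tau=\tau-\tau_e$ and $\Delta\tau=\tau_e-u$, we have $u=\tau-e_\tau-\Delta\tau$.

A limit on the rotation rate guides the choice of the parameter $M_\omega$ below. It is not among the conclusions of the theorem, either in [1] or here.

### C. Control Objective

Let $x=(q,\omega_e,\xi)$, where $\xi$ is the controller state introduced below. The closed loop is *UUB with residual radius $X_\infty$* if, for all $\Lambda,\nu>0$, there are $M$ and $h_0$ with the following property. For every solution, disturbance and time $s$ with $\|x(s)\|\le\Lambda$,

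$$
\|x(t)\|\le M\quad(t\ge s),\qquad \|x(t)\|\le X_\infty+\nu\quad(t\ge s+h_0)
$$

on the domain of the solution. The objective is to establish this with a radius that the designer can make arbitrarily small.

## III. MAIN DESIGN

This section recalls the design of [1]. All design parameters are positive.

### A. Composite Trigger Mechanism

The command is $\tau_e=\tau(t_k^{\rm on})$ on $[t_k^{\rm on},t_k^{\rm off})$ and $\tau_e=0$ on $[t_k^{\rm off},t_{k+1}^{\rm on})$, where

$$
t_k^{\rm off}=\min\Big\{t_k^{\rm on}+T_{\max},\ \inf\{t>t_k^{\rm on}:\|e_\tau\|^2>ae^{-\beta t}+b\}\Big\}, \tag{2}
$$

$$
t_{k+1}^{\rm on}=\inf\{t>t_k^{\rm off}:\|z\|^2>(\rho_0-\rho_\infty)e^{-\gamma t}+\rho_\infty\}. \tag{3}
$$

Here $z=\omega_e-\omega_v$ is the error with respect to the virtual control $\omega_v$. The system may start in either mode. An off-interval may be empty, in which case the command is resampled at once.

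### B. Control Law

Fix $P_b\in(0,1)$ and put $K_m=2/(1+P_b)$. Let $\operatorname{psat}$ be the odd function that equals $K_my$ for $y\in[0,P_b]$ and $1-(1-y)^2/(1-P_b^2)$ for $y\in[P_b,1]$. It is continuously differentiable, is concave on $[0,1]$, and fixes $0$ and $1$. Hence $y\le\operatorname{psat}(y)\le2y$ on $[0,1]$.

With $B=M_\omega/\sqrt3$, the controller is

$$
\omega_v=-\tfrac12B|q_0|\,\Gamma^{-1}\operatorname{psat}(q), \tag{4}
$$

$$
\tau=-\Omega_e+J\dot\omega_v-K_\omega z-\hat d-K_u\xi-P_q, \tag{5}
$$

$$
\dot\xi=-\Big(p_1+p_2\frac{\|\Delta\tau\|^2}{\|\xi\|^2}\Big)\xi+K_\tau\tanh(\Delta\tau), \tag{6}
$$

where $P_q=\Gamma q=\frac12q_0q$ and $\hat d_i=D_m\tanh(z_i/\mu_i)$. The quotient in (6) is read as zero when $\Delta\tau=0$. As in the proof in [1], the gains are chosen so that, for some $b_1>0$,

$$
C_1=K_\omega-\frac{b_1+K_u+1}2>0,\qquad C_2=p_1-\frac{K_u+K_\tau}2>0,\qquad p_2>\frac{K_\tau+1}2. \tag{7}
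$$

**Remark 1.** Three misprints in [1] are corrected here. Its control law shows $\dot\omega_v$, whereas its equation (14) uses $J\dot\omega_v$. Its printed formula for $K_m$ does not meet the continuity condition that defines $K_m$. Its constant $D_0$, recalled below, lacks the factor $D_m$.

A *solution* on $[0,T)$, $0<T\le\infty$, is a locally absolutely continuous trajectory that satisfies (1)–(6) almost everywhere and whose on- and off-intervals cover $[0,T)$.

**Remark 2.** The analysis in [1] presupposes $T=\infty$. We allow any $T$ and do not assert global existence. Indeed, (6) is singular at $\xi=0$, and (19) below gives $\int_0^T\|\Delta\tau\|^2dt\le\|\xi(0)\|^2$. This design therefore cannot be continued through sustained saturation of a fixed size.

## IV. STABILITY ANALYSIS

### A. Main Theorem

As in [1], the error is measured by $V=V_1+V_2+V_3$, where

$$
V_1=\tfrac12\|q\|^2,\qquad V_2=\tfrac12z^{\mathrm T}Jz,\qquad V_3=\tfrac12\|\xi\|^2 .
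$$

Put $D_0=0.2785\,D_m\sum_i\mu_i$. The triggers enter through the decreasing functions

$$
N(t)=D_0+\frac{ae^{-\beta t}+b}{2b_1},\qquad \rho(t)=\rho_0e^{-\gamma t}+\rho_\infty .
$$

Note that $\rho(t)$ exceeds the threshold in (3). Finally, define

$$
\varepsilon=2BC_1,\qquad c=\min\Big\{\frac{\varepsilon B}{2(1+2\varepsilon)},\ \frac{C_1}{\lambda_{\max}},\ 2C_2\Big\}, \tag{8}
$$

$$
R(t)=\max\Big\{\frac{N(t)}c,\ \Big(\frac{(1+\varepsilon)\kappa}{4Bc}+\frac{\lambda_{\max}}2\Big)\rho(t)\Big\}, \tag{9}
$$

and let $N_\infty$ and $R_\infty$ be the limits of $N$ and $R$ as $t\to\infty$.

**Theorem 1.** *Consider the system (1) with the triggers (2)–(3), the controller (4)–(6) and gains satisfying (7). Under Assumptions 1–3, every solution on $[0,T)$ satisfies*

$$
V(t)\le(1+2\varepsilon)\,V(s)\,e^{-c(t-s)}+R(s),\qquad 0\le s\le t<T. \tag{10}
$$

*The closed loop is UUB with residual radius*

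$$
X_\infty=(1+2B)\sqrt{2R_\infty/\min\{1,\lambda_{\min}\}},
$$

*and $\limsup_{t\to\infty}V(t)\le R_\infty$ if $T=\infty$. For a fixed plant and fixed gains, $R_\infty=O(b+\rho_\infty+\sum_i\mu_i)$, so the residual set can be made arbitrarily small.*

*Proof.* See Sections VII-A to VII-C of the Appendix. ∎

### B. Further Discussion on the System's Behavior

The proof rests on one observation. When $V_2>\frac12\lambda_{\max}\rho$, the actuator must be on, and the usual backstepping cancellation applies. Otherwise $z$ is already small and its derivative is irrelevant. Replacing $V_2$ by $\max\{V_2,\frac12\lambda_{\max}\rho\}$ covers both situations with one function.

The statement of Theorem 1 in [1] does not specify the residual set, but its proof ends with a formula for it. Our argument gives the following counterpart.

**Proposition 1.** *In the setting of Theorem 1, suppose that $T=\infty$ and $|q_0|\ge\delta>0$ at all times. Choose $b_2\in(0,\delta B)$, and put $C_t=\min\{\delta B,\,2C_1/\lambda_{\max},\,2C_2\}$ and $C_d=\min\{\delta B-b_2,\,2C_2\}$. Then*

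$$
\limsup_{t\to\infty}V(t)\le\max\Big\{\frac{N_\infty}{C_t},\ \frac\kappa4\cdot\frac{\rho_\infty}{2b_2C_d}+\frac{\lambda_{\max}\rho_\infty}2\Big\}. \tag{11}
$$

*Proof.* See Section VII-D. ∎

The formula in [1] is (11) without the factor $\kappa/4$. It is therefore valid when $\kappa\le4$. This includes the spacecraft simulated in [1], for which $\kappa<1.5$.

## V. EXAMPLE AND ANALYSIS

This section is not needed for Theorem 1. It constructs exact solutions showing that the factor $\kappa/4$ cannot be dropped from (11).

### A. Scenario Establishment

Fix $B$, $P_b$, $\beta$, $\gamma$ and gains satisfying (7). For $n\ge1$, take

$$
J=\begin{bmatrix}n^{-2}&3/n&0\\3/n&10&0\\0&0&10+n^{-2}\end{bmatrix}. \tag{12}
$$

The upper block has determinant $n^{-2}$, and its larger eigenvalue lies in $[10,11]$. Thus $\lambda_{\max}\le11$ and $100n^2\le\kappa\le121n^2$. For small $r>0$, set

$$
\omega_d=0,\quad D_m=1,\quad U_{\max}=2,\quad \rho_0=\rho_\infty=T_{\max}=r^2,\quad a=b=\mu_i=r^3 .
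$$

Below, $O(\cdot)$ refers to $r\to0$ with $n$ fixed, uniformly in time.

Let $y_0=(\frac1{10},\frac1{10},0)$, $y_1=y_0+(0,\frac12,0)$ and $y_2=y_0+(n,0,0)$. Let $\zeta$ travel periodically along $y_0\to y_1\to y_2\to y_0$ with constant velocity on each side. The three sides take times $6$, $2+\frac1{2n}$ and $3+\frac1n$. Their images under $J$ are the vectors

$$
(\tfrac3{2n},5,0),\qquad-(\tfrac1{2n},2,0),\qquad-(\tfrac1n,3,0).
$$

On the first side, $\|J\zeta'\|<1$. On each of the other two, $J\zeta'=-(\theta,1-\theta,0)$ for some $\theta\in(0,1)$, so both $\|J\zeta'\|<1$ and $\|J\zeta'+(1,1,0)\|<1$.

### B. Construction of the Solution

Prescribe $z(t)=r\zeta(t/r)$ and $\xi(t)=e^{-p_1t}(r,0,0)$. Solve the kinematics in (1) with $\omega_e=z+\omega_v$, starting from $(q,q_0)=(0,1)$. The purely kinematic inequality (16), with $\varepsilon=0$, gives $\|q\|\le\sup\|z\|/B=O(r)$. For small $r$, the attitude is thus defined for all time and $q_0\ge\frac12$.

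The signals $\omega_e,\dot\omega_v,\Omega_e,P_q$ are $O(r)$. Also $z_1,z_2\ge r/10$ and $z_3=0$. Hence (5) defines a continuous signal $\tau=-(1,1,0)+O(r)$.

Apply the triggers to these signals, starting in the off mode. Each on-interval lasts for $T_{\max}$ or sees $\tau$ change by at least $\sqrt b$, so the trigger instants do not accumulate. No saturation occurs, so $\xi$ solves (6).

The actuator is off whenever $\zeta$ is on the first side. Indeed, $\|z\|<r$ on that side and, after the first lap, for a time of order $r$ before it, whereas $T_{\max}=r^2$.

Now define the disturbance by

$$
d=J\dot\omega_e-\Omega_e-u=J\zeta'-u+O(r).
$$

The strict inequalities of Section V-A give $\|d\|\le1$ for small $r$, in both modes. We have therefore obtained a solution on $[0,\infty)$ that satisfies Assumptions 1–3.

### C. Comparison with the Residual Value of [1]

For small $r$, $\operatorname{psat}$ acts in its linear range, so

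$$
2\dot q=z-BK_mq+O(r^2).
$$

The last two sides occupy at least $5/11$ of a period, and the mean of $\zeta_1$ over them exceeds $n/2$. The mean of $z_1$ is thus at least $5nr/22$. Averaging the displayed equation over a long time and using $K_m<2$ gives $\limsup\|q\|\ge nr/(10B)$ for small $r$. Therefore

$$
\limsup_{t\to\infty}V(t)\ge\frac{n^2r^2}{200B^2}\ge\frac{\kappa\rho_\infty}{24200B^2}. \tag{13}
$$

Take $\delta=\frac12$ and $b_2=B/4$, and let $r$ be so small that also $N_\infty\le\rho_\infty$. The residual value of [1] is then at most $\rho_\infty$ times a constant independent of $n$. By (13), it is exceeded when $n$ is large.

## VI. CONCLUSION

Under the assumptions and gain conditions of [1], solutions of the composite triggered attitude loop are uniformly ultimately bounded for as long as they exist. The proof uses only one property of the triggers: a large rate error implies a small sampling error. It therefore applies unchanged to any switching logic that has this property with the same thresholds. A compensator that also guarantees global existence is a natural subject for further work.

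## VII. APPENDIX: Proof of Theorem 1

The proof has three steps, given in Subsections A, B and C.

### A. The Lyapunov Function and Its Three Layers

Put $\mathcal J(t)=\frac12\lambda_{\max}\rho(t)$ and

$$
U=V_1+\varepsilon(1-|q_0|),\qquad W=U+\max\{V_2,\mathcal J\}+V_3. \tag{14}
$$

The term containing $\varepsilon$ keeps the decay rate positive near $q_0=0$. Since $0\le1-|q_0|\le1-q_0^2=2V_1$,

$$
U\le(1+2\varepsilon)V_1,\qquad V\le W\le(1+2\varepsilon)V+\mathcal J. \tag{15}
$$

All these functions are locally absolutely continuous along a solution. Fix a time $t>0$ at which they are differentiable, the differential equations hold, and no trigger fires. Almost every $t$ qualifies.

*Attitude.* By Assumption 3, $\sigma=\operatorname{sgn}q_0$ is constant. From $q^{\mathrm T}\Gamma=\frac12q_0q^{\mathrm T}$ and (4),

$$
\sigma q^{\mathrm T}\omega_v=-Bq^{\mathrm T}\operatorname{psat}(q)\le-B\|q\|^2 .
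$$

Equation (1) gives $\dot U=\frac12(|q_0|+\varepsilon)\,\sigma q^{\mathrm T}(z+\omega_v)$. Hence

$$
\dot U\le\tfrac12(|q_0|+\varepsilon)\,g,\qquad\text{where } g=\sigma q^{\mathrm T}z-B\|q\|^2. \tag{16}
$$

The definition of $P_q$ and Young's inequality give, respectively,

$$
\tfrac12|q_0|\,g=z^{\mathrm T}P_q-B|q_0|V_1,\qquad g\le\frac{\|z\|^2}{2B}-BV_1. \tag{17}
$$

*Rate error.* Substituting (5) into (1) gives

$$
J\dot z=-K_\omega z-P_q+(d-\hat d)-e_\tau-K_u\xi-\Delta\tau .
$$

We use the scalar inequality $|y|-y\tanh(y/\mu)\le0.2785\mu$, valid for all real $y$ and all $\mu>0$ [10]. Together with $|d_i|\le D_m$, it yields $z^{\mathrm T}(d-\hat d)\le D_0$. Put $S=\frac12(K_u\|\xi\|^2+\|\Delta\tau\|^2)$. Young's inequality, applied to the products of $z$ with the last three terms, gives

$$
\dot V_2\le-C_1\|z\|^2-z^{\mathrm T}P_q+D_0+\frac{\|e_\tau\|^2}{2b_1}+S. \tag{18}
$$

*Compensator.* Since $\xi^{\mathrm T}\tanh(\Delta\tau)\le\frac12(\|\xi\|^2+\|\Delta\tau\|^2)$, (6) and (7) give

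$$
\dot V_3\le-\Big(p_1-\frac{K_\tau}2\Big)\|\xi\|^2-\Big(p_2-\frac{K_\tau}2\Big)\|\Delta\tau\|^2\le-2C_2V_3-S. \tag{19}
$$

### B. One Inequality on the Whole Time Domain

By (8) and (15), we have $cU\le\frac12\varepsilon BV_1$, $cV_2\le\frac12C_1\|z\|^2$ and $c\le2C_2$.

**1.** Suppose $V_2>\mathcal J$ at time $t$. Then $W=U+V_2+V_3$ near $t$, and $\|z\|^2>\rho$. By (3) the actuator is on, so (2) gives $D_0+\|e_\tau\|^2/(2b_1)\le N$. From (16), (17) and $\varepsilon=2BC_1$,

$$
\dot U\le z^{\mathrm T}P_q+\tfrac12C_1\|z\|^2-\tfrac12\varepsilon BV_1 .
$$

Adding (18) and (19) cancels $z^{\mathrm T}P_q$ and $S$, and leaves

$$
\dot W\le-\tfrac12\varepsilon BV_1-\tfrac12C_1\|z\|^2-2C_2V_3+N\le-cW+N .
$$

**2.** Suppose $V_2\le\mathcal J$ at time $t$. Then $\|z\|^2\le\kappa\rho$. The nonnegative function $\max\{V_2,\mathcal J\}-\mathcal J$ vanishes at $t$, so its derivative there is zero. Hence $\dot W=\dot U+\dot{\mathcal J}+\dot V_3$, where $\dot{\mathcal J}\le0$. By (16), the inequality in (17), and (19),

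$$
\dot W\le-\tfrac12\varepsilon BV_1-2C_2V_3+\frac{(1+\varepsilon)\kappa\rho}{4B}\le-c(W-\mathcal J)+\frac{(1+\varepsilon)\kappa\rho}{4B}.
$$

By (9), the two cases together give

$$
\dot W\le-c\,(W-R)\qquad\text{almost everywhere on }[0,T). \tag{20}
$$

### C. Uniform Ultimate Boundedness

Since $R$ decreases, (20) shows that $e^{ct}(W(t)-R(s))$ is nonincreasing for $t\ge s$. By (15) and $\mathcal J\le R$, we have $W(s)-R(s)\le(1+2\varepsilon)V(s)$. As $V\le W$, this proves (10).

In particular, $V(t)\le A:=(1+2\varepsilon)V(s)+R(0)$ for all $t\ge s$. Applying (10) again, from $s+h$ to $s+2h<T$, gives

$$
V(s+2h)\le(1+2\varepsilon)Ae^{-ch}+R(h).
$$

The right side tends to $R_\infty$ as $h\to\infty$. It depends on the solution and on $s$ only through $V(s)$.

Finally, $y^{\mathrm T}\Gamma y=\frac12q_0\|y\|^2$ for all $y\in\mathbb R^3$, so $\|\Gamma^{-1}\|\le2/|q_0|$ and $\|\omega_e-z\|=\|\omega_v\|\le2B\|q\|$. Each of $\|x\|$ and $\|(q,z,\xi)\|$ is therefore at most $1+2B$ times the other. The bounds on $V$ thus give UUB with residual radius $X_\infty$. The order of $R_\infty$ follows from (9), because $c$ and $\varepsilon$ do not depend on $b$, $\rho_\infty$ or $\mu_i$. This completes the proof of Theorem 1. ∎

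### D. Proof of Proposition 1

Take $\varepsilon=0$ in (14). Then (16) and (17) give $\dot U\le z^{\mathrm T}P_q-\delta BV_1$. In Case 1, adding (18) and (19) gives $\dot W\le-C_tW+N$. In Case 2,

$$
z^{\mathrm T}P_q\le\tfrac12\|q\|\|z\|\le b_2V_1+\frac{\kappa\rho}{8b_2},
\qquad\text{so}\qquad
\dot W\le-C_d(W-\mathcal J)+\frac{\kappa\rho}{8b_2}.
$$

Let $L$ be any number larger than the right side of (11). For almost all large $t$, both cases give $\dot W\le-\min\{C_t,C_d\}(W-L)$ whenever $W>L$. Hence $\max\{W-L,0\}$ tends to zero, and (11) follows from $V\le W$. ∎

### E. Suggestion for Parameter Selection

In (10), the parameters $a,\beta,\rho_0,\gamma$ affect only the transient, and $T_{\max}$ does not appear. No ordering between $\beta$, $\gamma$ and the decay rate is required. For fixed gains, the guaranteed accuracy is set by $b$, $\mu_i$ and $\rho_\infty$. In view of (11) and (13), $\rho_\infty$ should be reduced in proportion to $1/\kappa$ for a slender spacecraft.
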